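# Pairwise Conflicts and Strategic Stability in Team Decision Analysis

Claude

*Autonomous unpublished manuscript*

Detwarasiti and Shachter (2005) proved that a uniformly stable team strategy cannot be improved on any set of decisions that the graph of the influence diagram orders by strategic irrelevance. We replace the graphical ordering by a pairwise numerical relation and obtain a theorem for every finite influence diagram. Two rows of the team's strategy tables *conflict* if each can reverse a preference at the other, with randomization allowed. We prove that the gain from any joint change of strategy is a nonnegative combination of gains tested separately at the connected components of conflict among the changed rows. A local search on $k$ rows at a time, which is never told the conflicts, therefore achieves maximal stability at all sets whose components have at most $k$ rows. If the set of all rows is such a set, the search finds an optimum with polynomially many evaluations of expected utility for fixed $k$. We also prove two converses. When arbitrary costs may be attached to the alternatives, absence of conflict is necessary and sufficient for single-row tests to guarantee maximal stability. Extending the guarantee to any hereditary class of components of unbounded size makes the search problem NP-hard.

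*Key words:* team decision analysis; influence diagram; imperfect recall; strategic irrelevance; uniform stability; local search

## 1. Introduction

A team with common beliefs and preferences can reach a plan that no member can improve alone, although several could improve it together. It is therefore useful to know which joint changes have been ruled out once the small changes have been checked.

Detwarasiti and Shachter (2005) give an answer in terms of the graph of the influence diagram. Each decision is tested with uniform strategies in place of the decisions to which it is strategically irrelevant. A strategy set that passes these tests is maximally stable at every set of decisions within which strategic relevance is acyclic. One strategy set thus carries a guarantee for many sets at once. The guarantee is silent, however, about cycles and about irrelevance that the graph does not display.

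**Example 1.** Consider a repeated version of their shipyard problem. In each of $n$ periods, two managers observe the current state of the yard, which has finitely many possible values. A pair of prices, each high or low, is drawn given that state. Each manager sees one price and accepts or rejects it, without recalling earlier periods. The period's profit $\pi_t$ and the distribution of the next state depend on the current state, prices, and choices. A single value node holds the utility $-\exp(-\theta\sum_t\pi_t)$, with $\theta>0$. According to the graph, every decision is strategically relevant to every other, so the guarantee covers single decisions only. □

We work with the individual rows of the strategy tables and ask which rows can reverse one another's preferences. This defines an undirected conflict graph. For finite diagrams we prove the following.

1. Uniform stability at the conflict components of any set of rows implies maximal stability at that set (Theorem 1). No ordering is assumed.
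2. If no row of a group has its preferences reversed by certain outsiders, the group has one joint strategy that is optimal whatever those outsiders do (Theorem 2).
3. A search on $k$ rows at a time obtains the guarantee of Theorem 1 simultaneously for all sets with components of at most $k$ rows (Theorem 3). With $k=4$ it solves Example 1.
4. If single-row tests must work for all action costs, absence of conflict is also necessary (Theorem 4). The condition has a randomized test using polynomially many evaluations.
5. The corresponding simultaneous guarantee is NP-hard to achieve for every hereditary class of components of unbounded size (Theorem 5).

The closest guarantees for influence diagrams are graphical. Lauritzen and Nilsson (2001) solve soluble diagrams one decision at a time, and Parmentier et al. (2020) characterize those diagrams by linear programming. Koller and Milch (2003) introduce the relevance graph and decompose games along its strongly connected components. Detwarasiti (2005) uses that idea to choose enumeration sets that ensure optimality, and Lee (2020) decomposes a diagram into submodels by graph separation. Liu and Ihler (2012) obtain guarantees for sets of decisions from junction trees. Mauá and Cozman (2016) study the cost of improving $k$ decisions at once.

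Numerical conditions are known for changes of one Boolean variable. Hammer et al. (1988) show that a function without ties has one peak on every subcube if it has one peak on every square. For binary rows without ties, this already gives the passage from local to global optimality when there are no conflicts. Kaznatcheev and Vazquez Alferez (2024) show that, for quadratic functions, sign dependence with no mutual pair is acyclic and admits fast local search. These works compare pure assignments. Example 2 shows that such comparisons do not suffice for our theorem once a component has two rows. Our main step is a factorization that uses randomized strategies.

Section 2 fixes the notation. Section 3 derives the structure of the conflict graph, and §4 turns it into a solution concept and method. Section 5 proves the converses, §6 returns to Example 1, and §7 concludes.

## 2. Foundations

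This section expresses expected utility as a polynomial and recalls the guarantee to be extended.

### 2.1. Terminology

An influence diagram is a directed acyclic graph on decisions $D$, uncertainties $U$, and childless value nodes $V$. Write $\mathrm{pa}(n)$ for the parents of a node and $\mathrm{fa}(n)=\mathrm{pa}(n)\cup\{n\}$. Every decision and uncertainty has finitely many possibilities. All diagrams are completely specified, with conditional distributions $\phi_u$ and utilities $\psi_v$. Zero probabilities are allowed. A strategy set $\delta$ gives a conditional distribution $\delta_d$ for each decision, and

$$
\mathrm{EU}(\delta)=\sum_x\ \prod_{d\in D}\delta_d(x_{\mathrm{fa}(d)})\prod_{u\in U}\phi_u(x_{\mathrm{fa}(u)})\sum_{v\in V}\psi_v(x_{\mathrm{pa}(v)}).
$$

A *row* $r=(d,x_{\mathrm{pa}(d)})$ is a decision together with one value of its observation. It corresponds to an information set in the decision tree. A strategy set assigns to each row a lottery $\delta_r$ over the alternatives, and is *pure* if these lotteries are degenerate. There are $N$ rows, each with at most $A$ alternatives. We identify a set of decisions with the set of its rows.

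For a set $K$ of rows, $\delta_K$ and $\delta_{-K}$ are the lotteries inside and outside $K$. The uniform strategy set is $\bar\delta$. The set $\Omega$ consists of the strategy sets that give every alternative positive probability.

**Definition 1.** A strategy set $\delta$ is *maximally stable* at a set $R$ of rows if $\mathrm{EU}(\eta_R,\delta_{-R})\le \mathrm{EU}(\delta)$ for every $\eta_R$. It is *optimal* if this holds for the set of all rows.

### 2.2. Algebra of Expected Utility

Choose a reference alternative in each row and use the probabilities of the other alternatives as coordinates. Then $\Omega$ is open and convex. The polynomial $\mathrm{EU}$ is *multiaffine*: it has total degree at most one in the coordinates of each row. A row *occurs* in a polynomial if one of its coordinates does. Otherwise the polynomial is *free* of that row. Degrees add under multiplication, so no row occurs in two factors of a factorization of a nonzero multiaffine polynomial.

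Let $G_r$ be the gradient of $\mathrm{EU}$ in the coordinates of $r$. Its entries are the gains from replacing the reference alternative by the others. It is free of all rows of the decision to which $r$ belongs.

Let $p_r$ be the probability of the observation at $r$. It involves only rows of ancestors of that decision. If $p_r(\delta)=0$, changing $\delta_r$ leaves the joint distribution unchanged, and so $G_r(\delta)=0$.

**Lemma 1.** *A nonzero multiaffine polynomial takes both signs in every neighborhood of each of its zeros.*

**Proof.** Its value at the center of a coordinate cube is the mean of its values at the vertices. Those values determine the polynomial, so they are not all zero. □

### 2.3. The Graphical Guarantee

Detwarasiti and Shachter (2005) compute from the graph a set $\mathrm{si}(d)$ of decisions to which $d$ is strategically irrelevant. We use the following defining property (their Definition 4 and §§4.4 and 6.1; see also Shachter 1998). For $e\in\mathrm{si}(d)-\{d\}$, the conditional distribution given $\mathrm{fa}(d)$ of the parents of the value nodes descending from $d$ does not depend on $\delta_e$, wherever it is defined.

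Their Theorem 1, in the uniform form of their Corollary 1, says that a strategy for $d$ is best against all strategies for $\mathrm{si}(d)-\{d\}$ if and only if it is best against the uniform ones. Their Theorem 2 and Corollary 2 deduce maximal stability at $\{d_1,\dots,d_m\}$ when each $d_i$ passes this test and $\{d_1,\dots,d_i\}\subseteq\mathrm{si}(d_i)$ for every $i$.

## 3. Exploitation of Numerical Structure

This section defines conflict and shows that it controls both the order and the factorization of the team's problem.

### 3.1. Reliance and Conflict

We borrow the word *relies* from Koller and Milch (2003), but apply it to rows and to the given numbers.

**Definition 2.** A row $r$ *relies* on a row $s\ne r$ if there are lotteries $\alpha,\beta$ at $r$ and strategy sets $\sigma,\sigma'$ differing only at $s$ such that

$$
\mathrm{EU}(\alpha,\sigma_{-r})>\mathrm{EU}(\beta,\sigma_{-r})
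\quad\text{and}\quad
\mathrm{EU}(\alpha,\sigma'_{-r})<\mathrm{EU}(\beta,\sigma'_{-r}).
$$

Two rows *conflict* if each relies on the other. The *conflict graph* joins conflicting rows. A set of rows is *connected* if it induces a connected subgraph. The *components* of a set are those of the subgraph it induces.

Equivalently, $r$ relies on $s$ if $v\cdot G_r(\sigma)>0>v\cdot G_r(\sigma')$ for some vector $v$ and some such $\sigma,\sigma'$. By continuity we may take $\sigma,\sigma'\in\Omega$.

**Proposition 1.** *If $e\in\mathrm{si}(d)$, no row of $d$ relies on a row of $e$.*

**Proof.** Let $r$ be a row of $d$. If $e=d$, then $G_r$ is free of the rows of $e$. If $p_r$ is identically zero, so is $G_r$. In the remaining case, $p_r>0$ on $\Omega$ by Lemma 1. The entries of $G_r/p_r$ are differences of conditional expectations, given $\mathrm{fa}(d)$, of the sum of the values descending from $d$. They do not depend on $\delta_e$. □

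The following lemma makes reliance algebraic. The underlying link between unchanged preferences and proportional payoff differences is familiar from Morris and Ui (2004).

**Lemma 2.** *For each row $r$, one can write $G_r=c_rm_r$, where $c_r$ is a polynomial positive on $\Omega$ and $m_r$ is a vector of polynomials, so that:*

(a) *$r$ occurs in neither factor, and no row occurs in both;*

(b) *$r$ relies on $s$ if and only if $s$ occurs in $m_r$.*

**Proof.** See the appendix. □

### 3.2. Ordering of Components

Because the team has a common objective, reliance is partly transitive.

**Lemma 3.** *Suppose that $r$ relies on $s$, that $s$ does not rely on $r$, and that $s$ relies on $t\ne r$. Then $r$ relies on $t$.*

**Proof.** Since $s$ occurs in $m_r$, there is a vector $v$ such that $q=\nabla_s(v\cdot m_r)$ is nonzero. Let $\partial_v$ denote differentiation along $v$ in the coordinates of $r$. The polynomial $c_r$ is free of $s$, and $m_s$ is free of $r$. Equality of mixed derivatives therefore gives

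$$
c_r\,q=(\partial_vc_s)\,m_s. \tag{1}
$$

Thus $\partial_vc_s$ is nonzero. It is free of $t$, because $t$ occurs in $m_s$.

Choose $v'$ and two points of $\Omega$, differing only at $t$, at which $v'\cdot m_s$ has opposite strict signs. Perturb their common coordinates so that $\partial_vc_s$ is nonzero there. By (1), $v'\cdot q$ has opposite signs at the two points. Hence $t$ occurs in $q$, and so in $m_r$. □

Call an ordering $K_1,\dots,K_m$ of the components of a set *admissible* if no row of $K_j$ relies on a row of $K_i$ when $i<j$.

**Proposition 2.** *The components of every set $R$ of rows have an admissible ordering.*

**Proof.** Draw $r\to s$ when $r$ relies on $s$. Each component is strongly connected. It suffices to show that every directed cycle in $R$ lies in one component, since contracting the components then leaves an acyclic graph.

Take a shortest cycle that does not. It has length at least three and contains an arc $r\to s$ between different components. Let $s\to t\to t'$ be the next two arcs, where possibly $t'=r$. Since $r$ and $s$ do not conflict, Lemma 3 gives $r\to t$. The shorter cycle that omits $s$ lies in one component, which contains $r$ and $t$.

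Hence $s$ and $t$ lie in different components, and Lemma 3 gives $s\to t'$. The shorter cycle that omits $t$ contains both $r$ and $s$, a contradiction. □

### 3.3. Common Factor of a Connected Set

For a set $K$ of rows, let $\mathrm{ir}(K)$ be the set of rows outside $K$ on which no row of $K$ relies. These rows can rescale the gains at each row of $K$. The next lemma shows that, when $K$ is connected, they rescale all those gains by the same factor.

**Lemma 4.** *If $K$ is connected, there are polynomials $f_K,c_K,g_K$ with*

$$
\mathrm{EU}=f_K+c_K\,g_K, \tag{2}
$$

*where $f_K$ is free of $K$, $g_K$ is free of $\mathrm{ir}(K)$, and only rows of $\mathrm{ir}(K)$ occur in $c_K$. Moreover, $c_K>0$ on $\Omega$ and $c_K(\bar\delta)=1$.*

**Proof.** Put $J=\mathrm{ir}(K)$. For $r\in K$, let $c'_r$ be the product of the irreducible factors of $c_r$ in which some row of $J$ occurs, scaled to equal one at $\bar\delta$. It is positive on $\Omega$.

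Let $r,s\in K$ conflict. Some mixed derivative of $\mathrm{EU}$, in one coordinate of $r$ and one of $s$, is nonzero. By Lemma 2 it equals both $c_rP$ and $c_sQ$, where $P$ and $Q$ are derivatives of entries of $m_r$ and $m_s$. Both $P$ and $Q$ are free of $J$. Unique factorization gives $c'_r=c'_s$. Since $K$ is connected, all the $c'_r$ equal one polynomial $c_K$.

A row outside $J$ either is some $r\in K$ or occurs in $m_r$ for some $r\in K$. In both cases it is absent from that $c_r$, and hence from $c_K$. Also, $G_r/c_K=(c_r/c'_r)m_r$ is free of $J$ for each $r\in K$.

Let $f_K$ be $\mathrm{EU}$ with the coordinates of $K$ set to zero, and restore the rows of $K$ one at a time. Restoring $r$ adds $\delta_r\cdot G_r$, evaluated with some coordinates of $K$ still zero. Each such term is $c_K$ times a polynomial free of $J$. Summing gives (2). □

Equation (2) is the form associated with conditional utility independence (Keeney and Raiffa 1976, Engel and Wellman 2008). Here it is deduced for a whole set from conditions on single rows.

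## 4. Conflict-Based Solution Concept and Method

This section proves the main theorem and gives an algorithm that attains its guarantee.

### 4.1. Strategic Stability at Arbitrary Sets

**Definition 3.** Let $K$ be connected and $J=\mathrm{ir}(K)$. The *uniform gain* of $\eta$ over $\delta$ at $K$ is

$$
\Gamma_K(\eta;\delta)=\mathrm{EU}(\eta_K,\bar\delta_J,\delta_{-(K\cup J)})-\mathrm{EU}(\delta_K,\bar\delta_J,\delta_{-(K\cup J)}).
$$

The strategy set $\delta$ is *uniformly stable* at $K$ if $\Gamma_K(\eta;\delta)\le0$ for every $\eta$.

By Lemma 4, $\Gamma_K(\eta;\delta)=g_K(\eta_K,\delta_{-K})-g_K(\delta)$. Consequently, for all strategy sets,

$$
\mathrm{EU}(\eta_K,\delta_{-K})-\mathrm{EU}(\delta)=c_K(\delta)\,\Gamma_K(\eta;\delta). \tag{3}
$$

**Theorem 1.** *Let $R$ be any set of rows of a finite influence diagram, with components $K_1,\dots,K_m$ in an admissible order. Let $\delta$ and $\eta$ agree outside $R$. Let $\eta^i$ equal $\eta$ on $K_1\cup\dots\cup K_i$ and $\delta$ elsewhere. Then*

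$$
\mathrm{EU}(\eta)-\mathrm{EU}(\delta)=\sum_{i=1}^m c_{K_i}(\eta^{i-1})\,\Gamma_{K_i}(\eta;\delta), \tag{4}
$$

*and all the coefficients are nonnegative. In particular, if $\delta$ is uniformly stable at each component of $R$, it is maximally stable at $R$.*

**Proof.** By (3),

$$
\mathrm{EU}(\eta^i)-\mathrm{EU}(\eta^{i-1})=c_{K_i}(\eta^{i-1})\,\Gamma_{K_i}(\eta;\eta^{i-1}).
$$

The strategy sets $\eta^{i-1}$ and $\delta$ differ only on earlier components, which lie in $\mathrm{ir}(K_i)$. Hence $\Gamma_{K_i}(\eta;\eta^{i-1})=\Gamma_{K_i}(\eta;\delta)$. Summing over $i$ proves (4). Each $c_{K_i}$ is positive on $\Omega$, and so nonnegative on its closure. □

### 4.2. Strategic Irrelevance for Arbitrary Sets

The next theorem extends the test against uniform strategies from one decision to any group of rows.

**Theorem 2.** *Let $K$ and $J$ be disjoint sets of rows such that no row of $K$ relies on a row of $J$. Fix the lotteries outside $K\cup J$. Then $\delta_K$ maximizes expected utility against every $\delta_J$ if and only if it does so against $\bar\delta_J$.*

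**Proof.** Necessity is immediate. For sufficiency, order the components of $K$ admissibly. The polynomial $g_{K_i}$ is free of $J$ and of $K_1,\dots,K_{i-1}$. We can therefore choose $\delta^*_{K_m},\dots,\delta^*_{K_1}$ in turn to maximize $g_{K_m},\dots,g_{K_1}$, without reference to $\delta_J$. By Theorem 1, $\delta^*_K$ is a maximizer against every $\delta_J$.

Let $\delta_K$ be a maximizer against $\bar\delta_J$. The difference $\mathrm{EU}(\delta^*_K,\delta_J)-\mathrm{EU}(\delta_K,\delta_J)$ is multiaffine in $\delta_J$, is nonnegative, and vanishes at $\bar\delta_J$. By Lemma 1 it vanishes identically. □

Take $K=\{d\}$ and $J=\mathrm{si}(d)-\{d\}$. Proposition 1 and Theorem 2 then give Corollary 1 of Detwarasiti and Shachter (2005). Their Corollary 2 follows by changing the decisions one at a time in order.

Two natural relaxations of Definition 2 would make the results false.

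**Example 2.** Randomized backgrounds are needed. Three binary decisions have no observations. The utilities of $000$, $001$, $110$, and $111$ are $9$, $8$, $6$, and $10$, and all other utilities are zero. Against pure choices, each of the first two decisions prefers to match the other, whatever the third does. Pure backgrounds would thus give the components $\{1,2\}$ and $\{3\}$. The choice $000$ is best for $\{3\}$. It is also best for $\{1,2\}$, whether the third decision stays at $0$ or is made uniform. Yet it is not optimal. □

**Example 3.** Invariance of the best alternatives alone is not enough. Three members each choose project $P$, project $Q$, or idleness. A project earns $7$ if all three choose it and costs $2$ per member who does. A fourth member, unobserved, weights the two net returns by $(w_P,w_Q)=(4,1)$ or $(3,5)$.

Let member $j$ choose the projects with probabilities $a_j$ and $b_j$. Relative to idleness, member 1 gains $w_P(7a_2a_3-2)$ from $P$ and $w_Q(7b_2b_3-2)$ from $Q$. These cannot both be nonnegative, because $a_2b_2a_3b_3\le1/16<4/49$. Thus the best alternatives of each of the three members are independent of the weights. Their best joint choice is nevertheless $PPP$ under the first weights and $QQQ$ under the second. □

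### 4.3. Perfect Strategy Improvement

Definition 3 refers to $\mathrm{ir}(K)$, which may be unknown. The trembles of Selten (1975) remove the need to compute it. Write $\delta^\varepsilon=(1-\varepsilon)\delta+\varepsilon\bar\delta$, row by row.

**Definition 4.** A strategy set $\delta$ is *perfectly stable* at $K$ if, for all sufficiently small $\varepsilon>0$ and all $\eta_K$,

$$
\mathrm{EU}\big((\eta_K,\delta_{-K})^\varepsilon\big)\le \mathrm{EU}(\delta^\varepsilon).
$$

This property passes to subsets of $K$. By multiaffinity it suffices to check pure $\eta_K$.

**Proposition 3.** *Perfect stability at a connected set implies uniform stability at that set.*

**Proof.** Since $c_K(\delta^\varepsilon)>0$, equation (3) gives $\Gamma_K(\eta^\varepsilon;\delta^\varepsilon)\le0$. Let $\varepsilon$ tend to zero. □

The function $W_\delta(\varepsilon)=\mathrm{EU}(\delta^\varepsilon)$ is a polynomial of degree at most $|D|$, so $|D|+1$ exact evaluations determine it. We order these polynomials lexicographically from the constant term, which agrees with their order at small positive $\varepsilon$. Anagnostides et al. (2025) use this symbolic comparison to compute perfect equilibria of potential games.

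**Algorithm 1.** *Perfect Strategy Improvement.*

Input: A completely specified influence diagram and an integer $k$ with $1\le k\le N$.

Output: A pure strategy set that is perfectly stable at every set of at most $k$ rows.

Initialization

1. Choose any pure strategy set $\delta$.

Iteration

1. For each set $S$ of $k$ rows, do:
   (a) Find a pure choice on $S$ that maximizes $W$, with the other rows fixed.
   (b) Adopt it if it is strictly better than the current choice.
2. Repeat the iteration until it makes no change.

**Theorem 3.** *Algorithm 1 stops, and has the following properties.*

(a) *Its output is maximally stable at every set whose components have at most $k$ rows each.*

(b) *If the whole conflict graph has $m$ components, each with at most $k$ rows, the output is optimal. The number of evaluations of expected utility is then at most*

$$
(m+1)\binom Nk A^k(|D|+1).
$$

**Proof.** Each change increases $W$, and there are finitely many pure strategy sets, so the algorithm stops. Part (a) follows from Proposition 3 and Theorem 1, and it implies optimality in (b).

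For the bound, fix $\varepsilon>0$ so small that $F(\delta)=\mathrm{EU}(\delta^\varepsilon)$ orders all pure strategy sets as $W$ does. Order the components admissibly. Call a set *settled* if no pure change on it increases $F$. By (3), whether $K_i$ is settled does not depend on the choices in $K_1,\dots,K_{i-1}$. Apply (3) and (4) at $\delta^\varepsilon$. They show that $T_i=K_i\cup\dots\cup K_m$ is settled exactly when each of its components is. In particular, whether $T_i$ is settled depends only on the choices in $T_i$.

Suppose that $T_i$ is settled at $\delta$ and that an update produces $\delta'$. Let $\delta''$ equal $\delta$ on $T_i$ and $\delta'$ elsewhere. Then $T_i$ is settled at $\delta''$. Since $\delta''$ was a candidate in the update, $F(\delta')\ge F(\delta'')$. Hence $T_i$ is still settled at $\delta'$.

Processing a set $S\supseteq K_{i-1}$ also leaves $K_{i-1}$ settled, and so settles $T_{i-1}$. Starting from $T_{m+1}=\varnothing$, each iteration therefore adds at least one component. After $m$ iterations $F$ is maximal, and the next iteration changes nothing. □

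By Proposition 1, a set of decisions ordered by graphical strategic irrelevance contains no conflict. Part (a) with $k=1$ thus covers every set covered by Uniform Strategy Improvement. It also covers conflict-free changes that involve rows of mutually relevant decisions.

## 5. Limits of Strategic Stability

This section shows that the absence of conflict, and the bound on component size, are each needed in a precise sense.

### 5.1. Necessity Under Action Costs

For one fixed utility, a locally stable strategy set can be optimal by coincidence. We therefore ask for a guarantee that does not depend on the direct costs of the alternatives.

A *cost schedule* $b$ assigns a real number $b_r(a)$ to each alternative $a$ of each row $r$. That number is added to the utility when $r$ is reached and $a$ is chosen. The observations, probabilities, and original value nodes stay fixed. Write $G^b_s$ for the resulting gradient at $s$.

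Order the decisions so that each follows its ancestors. A row is *earlier* than another if its decision is. For $r$ earlier than $s$, consider the identity

$$
p_s(\sigma)\,G_s^b(\sigma')=p_s(\sigma')\,G_s^b(\sigma)
\quad\text{for all } b \text{ and all }\sigma,\sigma'\text{ differing only at }r. \tag{5}
$$

**Lemma 5.** *Suppose that (5) fails for two rows of $R$. Then, under some cost schedule, there is a strategy set that is pure on $R$ and perfectly stable at each row of $R$, but is not maximally stable at $R$.*

**Proof.** See the appendix. □

**Theorem 4.** *For any finite influence diagram and any set $R$ of rows, the following are equivalent. The rows outside $R$ may randomize.*

(a) *No cost schedule makes two rows of $R$ conflict.*

(b) *Under every cost schedule, uniform stability at each row of $R$ implies maximal stability at $R$.*

(c) *Under every cost schedule, every strategy set that is pure on $R$ and perfectly stable at each row of $R$ is maximally stable at $R$.*

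(d) *Identity (5) holds for all $r,s\in R$ with $r$ earlier than $s$.*

**Proof.** Theorem 1 shows that (a) implies (b). Proposition 3 shows that (b) implies (c), and Lemma 5 shows that (c) implies (d).

Assume (d), and let $r$ be earlier than $s$. If $p_s$ is identically zero, so is $G^b_s$. Otherwise $p_s>0$ on $\Omega$, and (5) says that a change at $r$ multiplies $G_s^b$ by a positive number. In both cases $s$ does not rely on $r$. Rows of the same decision never conflict, so (a) holds. □

The same criterion identifies the adequate partitions into enumeration sets.

**Corollary 1.** *For a partition of the rows into cells, the following are equivalent.*

(a) *No cost schedule creates a conflict between different cells.*

(b) *Under every cost schedule and for every set $R$, perfect stability at $R\cap B$ for each cell $B$ implies maximal stability at $R$.*

**Proof.** Under (a), each component of $R$ lies in one cell, so Proposition 3 and Theorem 1 give (b). If rows $r,s$ in different cells conflict under some schedule, apply Theorem 4 to $R=\{r,s\}$. □

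These conditions can be tested without enumerating strategy sets. Each entry of (5) is a polynomial identity of degree at most $2|D|$ in $\sigma$, $\sigma'_r$, and $b$. A nonzero polynomial of degree $\ell$ vanishes with probability at most $\ell/M$ when its variables are drawn independently and uniformly from $M$ numbers (Schwartz 1980). Draw them from $M\ge2|D|N^2/\alpha$ rationals in $(0,1/A)$. With probability at least $1-\alpha$, one draw detects every pair violating (5), and it never reports a false violation. Since $p_s$ is the expectation of an indicator utility, this takes $O(N^2A)$ exact evaluations.

### 5.2. Components of Unbounded Size

One might hope to extend Theorem 3(a) to large components of simple shape, such as paths or stars. Let $\mathcal H$ be a nonempty class of finite connected graphs. Call it *hereditary* if it is closed under isomorphism and under taking connected induced subgraphs. A pure strategy set is *$\mathcal H$-stable* if it is maximally stable at every set whose components all belong to $\mathcal H$.

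**Theorem 5.** *Let $\mathcal H$ be hereditary.*

(a) *If its graphs have bounded size, Algorithm 1 with a fixed $k$ finds an $\mathcal H$-stable strategy set. Each iteration takes polynomial time on any class of diagrams with polynomial-time exact evaluation.*

(b) *Otherwise, finding an $\mathcal H$-stable strategy set is NP-hard. This holds even with binary decisions, no observations or uncertainties, and at most two parents per value node.*

**Proof.** Part (a) follows from Theorem 3, with $k$ reduced to $N$ if necessary.

For (b), we use the fact that, for each $n$, every sufficiently large connected graph has an induced star, clique, or path on $n$ vertices (Diestel 2017, Proposition 9.4.1). Hence $\mathcal H$ contains all stars, all cliques, or all paths. It also contains the one-vertex graph.

We reduce from Independent Set and 3-Satisfiability (Karp 1972). Each utility below is a quadratic $f$ in binary variables with $f(0)=0$. Every partial derivative takes both signs on the unit cube, and so vanishes at some interior point. Two variables therefore conflict exactly when their product appears in $f$. In each case, we show that the answer is yes if and only if an $\mathcal H$-stable point $x$ has $f(x)>0$.

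*Stars.* Given a graph on $\{1,\dots,n\}$ with edge set $E$, and an integer $1\le t\le n$, put

$$
f=x_0\Big(2\sum_{i=1}^n x_i-t+\tfrac12\Big)-\sum_{i=1}^n x_i-2\sum_{ij\in E}x_ix_j .
$$

If $x_0=0$, stability at single variables forces $x=0$. There is then no independent set of size $t$. Such a set would form a star with $x_0$, and switching on that star would gain $1/2$.

If $x_0=1$, stability at single variables forces $I=\{i\ge1:x_i=1\}$ to be independent. Switching off the star $I\cup\{0\}$ cannot gain, so $f(x)=|I|-t+1/2\ge0$. Thus $|I|\ge t$ and $f(x)>0$.

*Cliques.* The maximum of the preceding $f$ is at least $1/2$ in a yes instance and is zero otherwise. Subtract $x_ix_j/n^2$ for every nonadjacent pair in $\{1,\dots,n\}$. This lowers $f$ by less than $1/2$ and makes the conflict graph complete. An $\mathcal H$-stable point is now optimal, and its value is positive exactly in a yes instance.

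*Paths.* Given $n\ge1$ clauses of three literals, introduce variables $z_0,\dots,z_n$ and one variable for each literal occurrence. *Link* each occurrence in clause $j$ to $z_{j-1}$ and $z_j$. Two occurrences *clash* if they are in the same clause or are complementary. With $y,y'$ ranging over all variables, put

$$
f=\sum_{\text{links}}yy'-\sum_y y+\tfrac34(z_0+z_n)-2\sum_{\text{clashes}}yy' .
$$

Stability at single variables excludes clashes among the variables equal to one. These variables therefore induce disjoint paths. A path containing both $z_0$ and $z_n$ contributes $1/2$, and any other path contributes at most $-1/4$. Switching them all off cannot gain. So either $x=0$, or they form one path from $z_0$ to $z_n$, which selects consistent literals from all clauses. Conversely, a satisfying assignment supplies such an induced path, so $0$ is not $\mathcal H$-stable. □

With polynomial-time evaluation, part (a) reduces the task to a polynomial local search problem. It is therefore not NP-hard unless NP = coNP (Johnson et al. 1988).

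## 6. Solution Example

Return to Example 1. Let $K_{t,u}$ be the four rows that belong to period $t$ and yard state $u$, one for each manager and price. Let $u_t$ be the state in period $t$, and put

$$
a_{t,u}=\mathbb E\Big[\mathbf 1\{u_t=u\}\exp\Big(-\theta\sum_{\tau<t}\pi_\tau\Big)\Big].
$$

Let $h_{t,u}$ be the expectation of $\exp(-\theta\sum_{\tau\ge t}\pi_\tau)$ when period $t$ starts in state $u$. For each $t$, we have $\mathrm{EU}=-\sum_u a_{t,u}h_{t,u}$.

The factor $a_{t,u}$ is nonnegative and involves only earlier periods. The factor $h_{t,u}$ involves only $K_{t,u}$ and later periods. For $r\in K_{t,u}$, it follows that $G_r=-a_{t,u}\nabla_rh_{t,u}$. Thus $r$ relies only on rows in $K_{t,u}$ or in later periods, and every conflict lies within one set $K_{t,u}$.

By Theorem 3, Algorithm 1 with $k=4$ finds an optimum with polynomially many evaluations. The graphical relevance relation, in contrast, has one strongly connected component containing all $2n$ decisions. An analyst who recognizes the product form can exploit it by dynamic programming (Howard and Matheson 1972, Tatman and Shachter 1990). Algorithm 1 needs only the values of $\mathrm{EU}$.

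## 7. Conclusions

In a finite team problem, mutual preference reversals determine a decomposition of every joint change of strategy. One-way reliance supplies an order between the components, and each component has a common scale factor. Together these facts extend uniform stability from graphically ordered decisions to arbitrary sets of rows.

The results have three limits. The polynomial bound in Theorem 3 assumes that the whole conflict graph has small components, and it counts exact evaluations, which can themselves be expensive. Theorem 4 concerns guarantees that hold for all action costs, so it does not say that every conflict causes a loss for one given utility. Finally, Corollary 1 characterizes the partitions that work for every set $R$. We have not determined whether its condition remains necessary when only the set of all rows is considered.

## Appendix

**Proof of Lemma 2.** If $G_r=0$, take $c_r=1$ and $m_r=0$. Otherwise write $G_r=hq$, where $h$ is a greatest common divisor of the entries. Then $q$ is *primitive*, meaning that its entries have no common nonconstant factor. Let $c_r$ be the product of the irreducible factors of $h$ that have no zero in $\Omega$, with its sign chosen positive. Put $m_r=G_r/c_r$. Part (a) follows from §2.2. If $s$ does not occur in $m_r$, it cannot change the sign of any $v\cdot G_r$ on $\Omega$, so $r$ does not rely on $s$.

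For the converse, suppose that $s$ occurs in $m_r$ but $r$ does not rely on $s$. Write $y$ for the coordinates of $s$ and $w$ for the others.

First, $q$ is free of $s$. For $(y,w)$ and $(y',w)$ in $\Omega$, the vectors $G_r(y,w)$ and $G_r(y',w)$ are linearly dependent, since otherwise some $v$ would give them opposite signs. Their $2\times2$ minors therefore vanish identically. Fix $y'$ with $G_r(y',\cdot)\ne0$. Over the field of rational functions, $q$ is proportional to the primitive part of $G_r(y',\cdot)$, which is free of $s$. Proportional primitive vectors differ by a constant, which proves the claim.

Hence $s$ occurs in an irreducible factor $g$ of $h$ that has a zero in $\Omega$. Write $G_r=gq'$, where $q'$ is nonzero and free of $s$. Whenever $q'(w)\ne0$, the affine function $g(\cdot,w)$ cannot take both signs within $\Omega$. Such $w$ are dense, so the same holds for all $w$ by continuity. An affine function that vanishes at an interior point without taking both signs is zero. Therefore

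$$
(y,w)\in\Omega \text{ and } g(y,w)=0 \quad\Longrightarrow\quad g(y',w)=0\text{ for all }y'. \tag{A1}
$$

By Lemma 1, $g$ has opposite signs at two points of a coordinate cube inside $\Omega$. Pass from one point to the other by changing one scalar coordinate at a time. The value of $g$ at each corner of this route is a nonzero polynomial in the two endpoints. After a small perturbation of the endpoints, all these values are nonzero. Thus $g$ changes sign strictly along a segment in $\Omega$ parallel to one coordinate $\tau$. By the preceding paragraph, $\tau$ is not a coordinate of $s$.

Write $g=P+\tau Q$, with $P,Q$ free of $\tau$ and $Q\ne0$. The sign change persists on an open set of values of the other coordinates. On that set, $-P/Q$ is the unique root in $\tau$ and gives a point of $\Omega$. By (A1), this root does not vary with $y$. Hence the rational function $P/Q$ is free of $s$.

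Since $g$ is irreducible, $P$ and $Q$ are coprime. A representation in lowest terms is unique up to constants, so both $P$ and $Q$ are free of $s$. This contradicts the occurrence of $s$ in $g$. □

**Proof of Lemma 5.** Take $r,s\in R$ and $b,\sigma,\sigma'$ violating (5). Absorb $b$ into the utility, and fix the rows outside $R$ as in $\sigma$. Let $\gamma$ be an entry of $G_s$ at which (5) fails. It is the gain from an alternative $1$ over the reference alternative $0$.

Let $E$ be the rows of $R$ earlier than $s$, and let $L=R-E-\{s\}$. The probability $p_s$ is free of $L$. For strategies $x,y$ on $E$ and $w$ on $L$, the expression

$$
p_s(x)\gamma(y,w)-p_s(y)\gamma(x,w)
$$

is not identically zero. It is separately affine in each row of $x$, $y$, and $w$, so it is nonzero for some pure $x,y,w$. Fix this $w$, and choose such $x,y$ differing on a smallest set $S$ of rows.

Since $\gamma$ vanishes when $p_s$ does, both $p_s(x)$ and $p_s(y)$ are positive. The ratio $\rho=\gamma/p_s$ differs at $x$ and $y$. Call $z$ a *hybrid* if it agrees with $x$ or $y$ in each row and equals neither. We note two consequences of minimality.

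- Every hybrid $z$ has $p_s(z)=0$. Otherwise $\rho(z)$ would differ from $\rho(x)$ or from $\rho(y)$, giving a closer pair.
- Each row of $S$ is reached with positive probability under both $x$ and $y$. Indeed, switching that row alone changes $p_s$ or $\rho$.

Let $f(z,a)$ be the expected utility with $z$ on $E$, alternative $a$ at $s$, and $w$ on $L$. We adjust the costs in two cases.

(1) $S=\{t\}$. Name $x,y$ so that $\rho(x)<\rho(y)$. Changing $b_s(1)$ shifts $\rho$ by a constant, so we can arrange that $\rho(x)<0<\rho(y)$. Then $f(x,1)<f(x,0)$ and $f(y,0)<f(y,1)$. Changing $b_t(y_t)$ shifts $f(y,0)$ and $f(y,1)$ by the same arbitrary amount and leaves $f(x,\cdot)$ unchanged. Arrange that

$$
f(y,0)<f(x,0)<f(y,1).
$$

On $R$, put $\delta=(x,0,w)$ and $\eta=(y,1,w)$.

(2) $|S|\ge2$. Increase $b_s(0)$ until $f(x,0)$ and $f(y,0)$ both exceed $f(z,0)$ for every hybrid $z$. This is possible because hybrids never reach $s$. If the two values are equal, separate them by a small change of $b_t(y_t)$ for one $t\in S$. Name $x,y$ so that $f(x,0)<f(y,0)$. On $R$, put $\delta=(x,0,w)$ and $\eta=(y,0,w)$.

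In both cases $\eta$ is strictly better than $\delta$. Switching any one differing row from $\delta$ to $\eta$ is strictly worse, and by continuity it remains worse under small trembles.

It remains to exclude the other alternatives. Let $C$ be the difference between the largest and smallest total utilities of a scenario under the present costs. At each row of $R$, impose a penalty $M>C$ on every alternative used by neither $\delta$ nor $\eta$. This changes none of the values compared above.

Replace $\delta_t$, for any $t\in R$, by a penalized alternative $a$, and condition on reaching $t$. The unpenalized utility gains at most $C$, the penalty at $t$ costs $M$, and earlier penalties are unaffected. Under $\delta^\varepsilon$, each later decision incurs a penalty with conditional probability at most $\varepsilon$. Hence

$$
\mathrm{EU}\big((a,\delta_{-t})^\varepsilon\big)-\mathrm{EU}(\delta^\varepsilon)\le(1-\varepsilon)\,p_t(\delta^\varepsilon)\,\big(C-M+\varepsilon|D|M\big),
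$$

which is nonpositive for small $\varepsilon$. Thus $\delta$ is perfectly stable at each row of $R$, while $\eta$ improves on it. □
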